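\documentclass[a4paper,UKenglish]{lipics-v2021}
\hideLIPIcs
\nolinenumbers

\title{Two lassos suffice: A short proof that populations can decide how to reach together}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\titlerunning{Two lassos suffice}
\authorrunning{Claude}
\Copyright{Claude}
\ccsdesc[500]{Theory of computation~Verification by model checking}
\keywords{Concurrent games, Parameterized systems, Automata, Polynomial space}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\qinit}{q_{\mathrm{init}}}
\newcommand{\good}{\ensuremath{\checkmark}}
\newcommand{\bad}{\ensuremath{\times}}
\newcommand{\neutral}{\ensuremath{-}}
\newcommand{\red}[1]{\langle #1\rangle}
\newcommand{\win}{\xrightarrow{\mathrm{win}}}
\newcommand{\safe}{\xrightarrow{\mathrm{safe}}}
\newcommand{\acc}{\mathit{acc}}
\newcommand{\RT}{\textsc{ReachTogether}}
\newcommand{\PSPACE}{\textsf{PSPACE}}

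\begin{document}
\maketitle

\begin{abstract}
  The problem \RT{} asks whether a population of unknown size has a
  uniform strategy that wins a repeated reachability game given by a
  labelled finite automaton. Bertrand, Bouyer, Lapointe and Mascle
  proved it \PSPACE-complete, using a finite semigroup and Ramsey's
  theorem. We give a short proof that uses neither. A winning strategy
  exists exactly when there are two lassos on ordered lists of states:
  one wins more and more population sizes, and the other avoids losing
  the remaining ones. Each lasso comes from the pigeonhole principle
  and is found by a graph search. We also shorten the hardness proof.
  Finally, we rederive the original characterization by frontiers. This
  last step uses Ramsey's theorem, and the complexity result does not
  depend on it.
\end{abstract}

\section{Introduction}

\subparagraph*{Games with arbitrarily many players}
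In a concurrent parameterized game~\cite{BBM19,BBM20}, the players act
simultaneously without knowing how many they are. A joint move is an
infinite word, of which only the first $N$ letters matter when $N$
players are present. One strategy must succeed for all values of $N$.

\subparagraph*{Repeated games for populations}
Bertrand, Bouyer, Lapointe and Mascle~\cite{BBLM25} introduced a repeated
version of these games. The transitions of a finite automaton are
labelled good, neutral or bad, and in each round the population picks an
infinite path. Population size $N$ is decided by the first path whose
$N$-th transition is not neutral: it is won if that transition is good,
and lost if it is bad. The problem \RT{} asks whether all sizes can be
won. The main result of~\cite{BBLM25} is the following.

\begin{theorem}[\cite{BBLM25}]\label{th:main}
  \RT{} is \PSPACE-complete.
\end{theorem}

The original upper bound summarizes portions of a strategy by
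\emph{frontiers}, which are ordered lists of pairs of states. It shows
that sets of frontiers form a semigroup, relates strategies to a morphism
into that semigroup, and applies Ramsey's theorem to extract a frontier of
a special shape, called $\omega$-iterable. The conference
version~\cite{BBLM26}, which names the problem \textsc{WinPop}, also
proceeds through a finite semigroup. Our comparisons and statement
numbers refer to~\cite{BBLM25}.

\subparagraph*{Contributions}
We give an elementary proof of Theorem~\ref{th:main}. The
$\omega$-iterable frontier of~\cite{BBLM25} has two tasks. Repeating it
must win further population sizes, and it must allow finitely many paths
to be prolonged forever without a loss. Our observation is that these
tasks can be given to two different cycles, and that each cycle is then
easy to find.

\begin{theorem}[Two lassos]\label{th:lassos}
  There is a winning strategy if and only if there are lists of states
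  $L$ and $K$ such that
  \begin{enumerate}
  \item $(\qinit)\win L$,
  \item $L\win L$,
  \item $L\safe K$,
  \item some safe cyclic slice starts from $K$.
  \end{enumerate}
\end{theorem}

The terms are defined in Section~\ref{sec:slices}. Roughly, a slice is a
finite sequence of paths of equal length, and an arrow says that some
slice leads from one list to the other while winning, or at least not
losing, at each position. Necessity is two uses of the pigeonhole
principle. Sufficiency is a gluing lemma, proved by a short induction.
Each of the four conditions is a reachability question in a graph of
exponential size, which gives the upper bound. Together with a reduction
that uses three kinds of non-neutral moves, this proves
Theorem~\ref{th:main} in Section~\ref{sec:complexity}. The only outside
result we need for it is Savitch's theorem.

The characterization by frontiers~\cite[Theorem~1]{BBLM25} is thus no
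longer needed for Theorem~\ref{th:main}. It has its own interest, so
Section~\ref{sec:frontiers} derives it in full from our lemmas.

\subparagraph*{Related work}
Several ingredients come from~\cite{BBLM25}: recording states in order of
first appearance, gluing slices (their Lemma~21), playing finite sequences
of moves that win longer and longer prefixes, searching an exponential
graph on the fly, and the unary encoding of tape letters in the lower
bound. We prove everything that we use from there. Orders of first
appearance also underlie the polynomial-space algorithm of~\cite{BMSW22}
for round-based register protocols. The first lasso is the familiar
witness of non-emptiness for B\"uchi automata. What is new here is
Theorem~\ref{th:lassos}, and the resulting proof without algebra.

\section{Games for populations}

\subsection{Notations}

We write $w[i]$ for the $i$-th entry of a sequence $w$, and $w[:k]$ for
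its first $k$ entries. Maps are applied to sequences entry by entry. If
$X$ is a finite or infinite sequence with finitely many distinct entries,
its \emph{reduction} $\red{X}$ keeps only the first occurrence of each
entry. For instance, $\red{b,a,b,c,a}=(b,a,c)$. Deleting a repeated entry
of $X$ deletes a repeated entry of $\varphi(X)$, so for every map
$\varphi$,
\begin{equation}\label{eq:red}
  \red{\varphi(X)}=\red{\varphi(\red{X})}.
\end{equation}

\subsection{The setting}

A \emph{labelled automaton} $\calA$ is a deterministic finite automaton,
with states $Q$, initial state $\qinit$ and a partial transition function,
in which every transition is labelled $\good$ (good), $\neutral$ (neutral)
or $\bad$ (bad). As in~\cite[Remark~4]{BBLM25}, we identify words with
paths and ignore the letters. Any finite directed multigraph with such
labels and an initial vertex is an instance, since each edge can be given
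its own letter.

A \emph{move} is an infinite path from $\qinit$, and a \emph{strategy} is
an infinite sequence of moves. Consider any sequence of paths of a common
length. Its \emph{outcome} at position $N\geq1$ is the first non-neutral
label among the $N$-th transitions of these paths, or $\neutral$ if there
is none. The sequence \emph{wins} position $N$ if this outcome is $\good$.
It is \emph{winning} if it wins every position, and \emph{safe} if no
outcome is $\bad$. Every prefix of a safe sequence is safe.

\medskip\noindent\fbox{\begin{minipage}{.97\linewidth}
  \underline{\RT}\\
  \textbf{Input}: A labelled automaton $\calA$.\\
  \textbf{Question}: Is there a winning strategy in $\calA$?
\end{minipage}}

\section{Two examples}

\begin{example}[{\cite[Example~5]{BBLM25}}]\label{ex:pos}
  Take states $a$ (initial) and $b$, with transitions
  $a\xrightarrow{\bad}a$, $a\xrightarrow{\good}b$ and
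  $b\xrightarrow{\neutral}b$. Playing the moves with labels
  $\bad^{i}\,\good\,\neutral^\omega$ for $i=0,1,2,\ldots$ wins the
  positions one at a time.
\end{example}

\begin{example}\label{ex:neg}
  Take states $a$ (initial), $b$ and $c$, with transitions
  $a\xrightarrow{\neutral}a$, $a\xrightarrow{\good}b$,
  $b\xrightarrow{\bad}c$ and $c\xrightarrow{\neutral}c$. Winning position
  $N$ requires position $N+1$ to be won already. If we ignore the
  positions beyond $N$, we can win $N,N-1,\ldots,1$ in this order. Yet
  there is no winning strategy, because the first move that is not
  entirely neutral loses a position.
\end{example}

So it is not enough to win arbitrarily long prefixes. The paths that do so
must also have safe infinite continuations. The two lassos correspond to
these two requirements.

\section{Deciding the game with two lassos}

\subsection{Slices and how to glue them}\label{sec:slices}

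A \emph{list} is a non-empty sequence of distinct states. A \emph{slice}
is a non-empty finite sequence of paths, called its \emph{rows}, which
have a common length in $\NN_{>0}\cup\{\omega\}$ and may begin in any
state. A slice \emph{starts from} the reduction of the sequence of first
states of its rows. If its length is finite, it \emph{ends in} the
reduction of the sequence of their last states. It is \emph{cyclic} if its
length is finite and each row ends in the state where that row begins.

We write $L\win K$ if some winning slice of finite length starts from $L$
and ends in $K$, and $L\safe K$ if some safe slice of finite length does.

By~\eqref{eq:red}, the two lists and the outcomes of a slice $X$ depend
only on $\red{X}$. We may therefore repeat earlier rows freely. The next
lemma uses this freedom to line up two sequences.

\begin{lemma}[Matching]\label{lem:match}
  Let $X$ and $Y$ be finite sequences and $\varphi,\chi$ maps with
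  $\red{\varphi(X)}=\red{\chi(Y)}$. There are pairs
  $(x_1,y_1),\ldots,(x_p,y_p)$ with $\varphi(x_i)=\chi(y_i)$ for all $i$,
  such that $\red{x_1,\ldots,x_p}=\red{X}$ and
  $\red{y_1,\ldots,y_p}=\red{Y}$.
\end{lemma}

\begin{proof}
  Call $\varphi(x)$ the key of an entry $x$ of $X$, and $\chi(y)$ the key
  of an entry $y$ of $Y$. We use induction on $|X|+|Y|$. If one sequence
  is empty, so is the other, and we take $p=0$. Otherwise let $x$ and $y$
  be their last entries.

  If the key of $x$ occurs earlier in $X$, remove $x$, apply the induction
  hypothesis, and append $(x,y')$, where $y'$ is any entry of $Y$ with
  that key. The case where the key of $y$ occurs earlier in $Y$ is
  symmetric. In the remaining case, both keys equal the last entry of the
  common reduction. Remove both $x$ and $y$, apply the induction
  hypothesis, and append $(x,y)$.
\end{proof}

\begin{lemma}[Gluing]\label{lem:glue}
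  Let $X$ be a slice ending in $K$ and $Y$ a slice starting from $K$.
  There is a slice $X\cdot Y$ whose outcomes are those of $X$ followed by
  those of $Y$. It starts from the same list as $X$ and, if $Y$ has finite
  length, ends in the same list as $Y$.
\end{lemma}

\begin{proof}
  Apply Lemma~\ref{lem:match}, using as keys the last state of a row of
  $X$ and the first state of a row of $Y$. The concatenated paths
  $x_1y_1,\ldots,x_py_p$ form the required slice, since their left parts
  reduce to $\red{X}$ and their right parts to $\red{Y}$.
\end{proof}

\subsection{Characterizing positive instances}

\begin{proof}[Proof of Theorem~\ref{th:lassos}]
  \emph{From a strategy to lassos.} Fix a winning strategy. For $t\geq0$,
  let $c_t\in Q^\omega$ be the sequence whose $i$-th entry is the state of
  the $i$-th move after $t$ transitions. There are finitely many lists, so
  there are $0<n<m$ with $\red{c_n}=\red{c_m}$. Call this list $L$.

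  Choose $k$ so large that the first $k$ moves win positions
  $1,\ldots,m$, and that $c_n[:k]$ and $c_m[:k]$ both reduce to $L$. These
  $k$ moves form a safe slice of infinite length. Since $Q^k$ is finite,
  there are $m<r<s$ with $c_r[:k]=c_s[:k]$. Let $K=\red{c_r[:k]}$. Cut the
  $k$ moves after $n$, $m$, $r$ and $s$ transitions. The four finite
  pieces witness conditions 1 to 4, in this order.

  \smallskip
  \emph{From lassos to a strategy.} Let $X_1,\ldots,X_4$ be slices
  witnessing the four conditions. Replace each row $\rho$ of $X_4$ by the
  infinite path $\rho^\omega$. This gives a safe slice $X_4^\omega$
  starting from $K$. For $j\geq1$, gluing from left to right yields a
  slice
  \[
    \sigma_j=X_1\cdot\underbrace{X_2\cdots X_2}_{j\text{ times}}
             \cdot X_3\cdot X_4^\omega .
  \]
  It is a finite safe sequence of moves that wins positions $1,\ldots,j$.
  Play $\sigma_1$, then $\sigma_2$, and so on. At each position $N$ a
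  non-neutral label occurs, at the latest in $\sigma_N$. The first one is
  also the first one within some $\sigma_j$. Since $\sigma_j$ is safe,
  that label is $\good$.
\end{proof}

\begin{example}
  In Example~\ref{ex:pos}, take $L=(b,a)$ and $K=(b)$. Writing $xy$ for
  the transition from $x$ to $y$, the four conditions are witnessed by the
  slices $(ab,aa)$, $(bb,ab,aa)$, $(bb,ab)$ and $(bb)$.

  In Example~\ref{ex:neg}, the slices $(aa,ab)$, $(aa,ab,bc)$ and
  $(aa,ab,bc,cc)$ show that $(a)\win(a,b)\win(a,b,c)\win(a,b,c)$. Hence
  condition~4 cannot be weakened to $K\safe K$.
\end{example}

\section{The complexity of \RT}\label{sec:complexity}

Theorem~\ref{th:main} follows from Propositions~\ref{prop:upper}
and~\ref{prop:lower} below.

\subsection{Upper bound}

We use Savitch's theorem~\cite{Savitch70}: a problem decidable in
non-deterministic polynomial space is in \PSPACE.

\begin{lemma}\label{lem:search}
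  Given a labelled automaton and lists $L$ and $K$, one can decide in
  polynomial space whether $L\win K$, and whether $L\safe K$.
\end{lemma}

\begin{proof}
  Call \emph{step} a slice of length $1$ with distinct rows. A step is a
  sequence of distinct transitions, so it has polynomial size. We have
  $L\win K$ if and only if a non-empty chain of winning steps leads from
  $L$ to $K$. For one direction, cut a slice into slices of length $1$ and
  reduce each of them. For the other, glue the steps by
  Lemma~\ref{lem:glue}. Such a chain can be guessed one step at a time,
  remembering only the current list, and Savitch's theorem applies. The
  same argument works with safe steps.
\end{proof}

\begin{proposition}\label{prop:upper}
  \RT{} is in \PSPACE.
\end{proposition}

\begin{proof}
  Enumerate all pairs of lists $L,K$ and test the conditions of
  Theorem~\ref{th:lassos}. Lemma~\ref{lem:search} handles the first three.

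  For the fourth, let each row remember where it began. Let $\calA'$ have
  states $Q\times Q$ and, for each $p\in Q$ and each transition $q\to q'$
  of $\calA$, a transition $(p,q)\to(p,q')$ with the same label. The paths
  of $\calA'$ between diagonal states correspond exactly to the paths of
  $\calA$ that end where they begin. For $K=(q_1,\ldots,q_r)$, put
  $K'=((q_1,q_1),\ldots,(q_r,q_r))$. Condition~4 then says that
  $K'\safe K'$ in $\calA'$, and Lemma~\ref{lem:search} applies again.
\end{proof}

\subsection{Lower bound}

As in~\cite{BBLM25}, won positions store a computation, a label $\bad$
reads a stored letter, and a label $\good$ writes one. A single family of
moves then spreads acceptance to all positions.

\begin{proposition}\label{prop:lower}
  \RT{} is \PSPACE-hard.
\end{proposition}

\begin{proof}
  Fix a deterministic one-tape Turing machine $M$ working in polynomial
  space, and an input on which it stays within $n\geq1$ cells, with $n$
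  given by the space bound. Write its configurations $C_0,C_1,\ldots$ as
  words of length $n$, attaching the state to the scanned letter, and
  repeat the halting configuration forever. Let
  $z_0z_1z_2\cdots=\#C_0\#C_1\#\cdots$, a word over a fixed alphabet that
  we identify with $\Gamma=\{1,\ldots,m\}$, where $m\geq2$. We may assume
  that $M$ accepts if and only if a designated letter $\acc\neq\#$ occurs
  in this word. Put $d=n+1\geq 2$. As $M$ is deterministic, there is a map
  $R:\Gamma^3\to\Gamma$, depending only on $M$, such that
  \[
    z_{i+d}=R(z_{i-1},z_i,z_{i+1})\qquad\text{for all }i\geq1 .
  \]

  For $i\geq0$ and $\gamma\in\Gamma$, write $[i,\gamma]$ for position
  $im+\gamma$. The $m$ positions $[i,\gamma]$ form \emph{block} $i$. We
  build an automaton whose moves have the following labels, all unlisted
  positions being neutral.
  \begin{itemize}
  \item $\mathsf{Idle}$ is neutral everywhere.
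  \item $\mathsf{Init}$ has $\good$ at $[i,z_i]$ for $0\leq i\leq d$.
  \item $\mathsf{Next}(i,\alpha,\beta,\gamma)$, for $i\geq1$ and
    $\alpha,\beta,\gamma\in\Gamma$, has $\bad$ at $[i-1,\alpha]$,
    $[i,\beta]$ and $[i+1,\gamma]$, and $\good$ at
    $[i+d,R(\alpha,\beta,\gamma)]$.
  \item $\mathsf{Flood}(i)$, for $i\geq1$, has $\bad$ at $[i,\acc]$, and
    $\good$ at all other positions of the blocks $i-1,i,i+1,\ldots$
  \end{itemize}
  The labels of $\mathsf{Init}$, $\mathsf{Next}(1,\alpha,\beta,\gamma)$
  and $\mathsf{Flood}(1)$ are constant after position $(d+2)m$. Each is
  thus produced by a chain of that many transitions ending in a self-loop.
  Increasing $i$ by one prepends $m$ neutral labels. So take a neutral
  cycle of length $m$, and attach the chains for $\mathsf{Next}$ and
  $\mathsf{Flood}$ to one of its states $r$. Add a fresh initial state,
  with a copy of each transition leaving $r$ and with the chain for
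  $\mathsf{Init}$. This automaton is built in polynomial time and has
  exactly the listed moves, $\mathsf{Idle}$ being the one that stays on
  the cycle.

  Suppose that $M$ accepts, say $z_j=\acc$, so $j\geq1$. Play
  $\mathsf{Init}$, and then $\mathsf{Next}(i,z_{i-1},z_i,z_{i+1})$ for
  $i=1,\ldots,j$. These moves are safe and win $[i,z_i]$ for all
  $i\leq j+d$. Then play $\mathsf{Flood}(j),\ldots,\mathsf{Flood}(1)$.
  This is safe, because $\mathsf{Flood}(i)$ wins the position
  $[i-1,\acc]$ that $\mathsf{Flood}(i-1)$ reads. All positions are now
  won, and we play $\mathsf{Idle}$ forever.

  Suppose that $M$ does not accept, and let
  $Z=\{[i,z_i]\mid i\geq0\}$. We show by induction on the rounds that a
  safe strategy has $\good$ labels only in $Z$. A label $\bad$ of the
  current move must be at a position already won, hence in $Z$. This
  excludes $\mathsf{Flood}$. For $\mathsf{Next}(i,\alpha,\beta,\gamma)$ it
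  forces $(\alpha,\beta,\gamma)=(z_{i-1},z_i,z_{i+1})$, so the label
  $\good$ is at $[i+d,z_{i+d}]\in Z$. The claim is clear for
  $\mathsf{Init}$ and $\mathsf{Idle}$. Since $m\geq2$, some position lies
  outside $Z$ and is never won.
\end{proof}

\section{Recovering the characterization by frontiers}\label{sec:frontiers}

The proof of Theorem~\ref{th:main} is complete. We now show that
\cite[Theorem~1]{BBLM25} also follows from our lemmas. We first recall the
notions it involves.

A \emph{frontier} is a finite sequence of distinct pairs of states. It is
\emph{initial} if all first components are $\qinit$. We write
$f\star g\to h$ if there is a finite sequence of triples $(x_i,y_i,z_i)$
such that the sequences $(x_i,y_i)_i$, $(y_i,z_i)_i$ and $(x_i,z_i)_i$
reduce to $f$, $g$ and $h$ respectively. For sets of frontiers,
$F\star G$ is the set of all $h$ with $f\star g\to h$ for some $f\in F$
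and $g\in G$. The set $\psi(0)$ consists of the frontiers $(x_i,y_i)_i$
for which transitions $x_i\to y_i$ can be chosen so as to form a winning
slice. The set $\psi(0^n)$ is the $\star$-product of $n$ copies of
$\psi(0)$, and $\psi(0^+)=\bigcup_{n\geq1}\psi(0^n)$.

A sequence of pairs $(x_1,y_1),\ldots,(x_p,y_p)$ is
\emph{$\omega$-iterable} if, for some $k\leq p$,
\begin{equation}\label{eq:iter}
  y_i=x_i\ \text{ for } i\leq k,
  \qquad\text{and}\qquad
  y_i\in\{x_1,\ldots,x_{i-1}\}\ \text{ for } i>k .
\end{equation}
Inserting or deleting a repetition of an earlier pair preserves this
property, so it depends only on the reduction of the sequence.

The \emph{frontier of a slice} of finite length is the reduction of the
sequence of pairs (first state, last state) of its rows. Let $F_n$ be the
set of frontiers of winning slices of length $n$.

\begin{lemma}\label{lem:psi}
  We have $F_1=\psi(0)$ and $F_a\star F_b=F_{a+b}$ for all $a,b\geq1$.
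  Hence $\psi(0^n)=F_n$, however the product is bracketed.
\end{lemma}

\begin{proof}
  By definition $\psi(0)\subseteq F_1$. Conversely, take a winning slice
  of length $1$ and let $e$ be its first good transition. Represent the
  pair of endpoints of $e$ by $e$, and every other pair of the frontier by
  its first transition in the slice. The representatives that precede $e$
  are neutral, so the frontier is in $\psi(0)$.

  Cutting a slice after $a$ transitions shows that
  $F_{a+b}\subseteq F_a\star F_b$. Conversely, let $X$ and $Y$ be winning
  slices of lengths $a$ and $b$, with frontiers $f$ and $g$, and let $T$
  be a sequence of triples witnessing $f\star g\to h$. Use
  Lemma~\ref{lem:match} to match $X$ with $T$, the keys being the
  endpoints of a row and the first two components of a triple. Use it
  again to match the result with $Y$, the keys being the last two
  components of a triple and the endpoints of a row. We obtain a sequence
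  of entries $(\rho,(x,y,z),\rho')$, where $\rho$ leads from $x$ to $y$
  and $\rho'$ from $y$ to $z$. By~\eqref{eq:red}, its three components
  reduce to $\red{X}$, $\red{T}$ and $\red{Y}$. The paths $\rho\rho'$ thus
  form a winning slice with frontier $h$.
\end{proof}

Only the next proof uses Ramsey's theorem~\cite{Ramsey30}: if the
two-element subsets of $\NN_{>0}$ are coloured with finitely many colours,
then all two-element subsets of some infinite set have the same colour.

\begin{theorem}[{\cite[Theorem~1]{BBLM25}}]\label{th:frontiers}
  There is a winning strategy if and only if there are
  $f,g\in\psi(0^+)$ such that $f$ is initial, $g$ is $\omega$-iterable,
  $f\star g\to f$ and $g\star g\to g$.
\end{theorem}

\begin{proof}
  \emph{From frontiers to lassos.} By Lemma~\ref{lem:psi}, $f$ and $g$ are
  the frontiers of winning slices $X$ and $Y$. Let $(x_i,y_i,z_i)_i$
  witness $f\star g\to f$. Then $X$ ends in $\red{(y_i)_i}$, which is also
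  $\red{(z_i)_i}$, and $Y$ leads from the former list to the latter. With
  $L$ this common list, conditions 1 and 2 of Theorem~\ref{th:lassos}
  hold.

  The endpoints of the $p$ rows of $Y$ satisfy~\eqref{eq:iter} for some
  $k$, necessarily positive. The first $i$ rows form a safe slice $Y_i$,
  which starts from a prefix $L_i$ of $L$. The slice $Y_k$ is cyclic, so
  condition~4 holds with $K=L_k$, and $L_k\safe K$. For $i>k$, the slice
  $Y_i$ ends in a prefix of $L$ that extends $L_k$ and,
  by~\eqref{eq:iter}, contains only states of $L_{i-1}$. As the lists
  $L_j$ grow by at most one state at a time, this prefix is $L_j$ for some
  $k\leq j<i$. By induction and gluing, $L_i\safe K$ for all $i\geq k$.
  The case $i=p$ is condition~3.

  \smallskip
  \emph{From a strategy to frontiers.} Define $c_t$ as in the proof of
  Theorem~\ref{th:lassos}. For $0\leq n<m$, let $g_{n,m}$ be the reduction
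  of $(c_n[i],c_m[i])_{i\geq1}$. Cutting sufficiently many moves after $n$
  and $m$ transitions shows that $g_{n,m}\in F_{m-n}\subseteq\psi(0^+)$.
  For $0<n<m$, colour $\{n,m\}$ by $(g_{0,n},g_{n,m})$. Let $S$ be an
  infinite set on which the colour is constant, say $(f,g)$. Then $f$ is
  initial. For $n<m<r$ in $S$, the reductions of
  $(c_0[i],c_n[i],c_m[i])_i$ and $(c_n[i],c_m[i],c_r[i])_i$ witness
  $f\star g\to f$ and $g\star g\to g$.

  It remains to check that $g$ is $\omega$-iterable. All $c_n$ with
  $n\in S$ contain the same states, namely the second components of $f$.
  Since $Q$ is finite, there is $c\in Q^\omega$ each of whose prefixes is
  a prefix of $c_n$ for infinitely many $n\in S$. Choose, in this order,
  \begin{itemize}
  \item $k$ such that $c[:k]$ contains all states of $c$, and $n\in S$
    with $c_n[:k]=c[:k]$;
  \item $t\geq k$ such that $c_n[:t]$ contains all states of $c_n$, and
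    $m>n$ in $S$ with $c_m[:t]=c[:t]$.
  \end{itemize}
  For $i\leq k$ we have $c_m[i]=c_n[i]$. For $k<i\leq t$, the state
  $c_m[i]=c[i]$ occurs in $c[:k]=c_n[:k]$. For $i>t$, the state $c_m[i]$
  occurs in $c_n$, hence in $c_n[:t]$. So the pairs $(c_n[i],c_m[i])$
  satisfy~\eqref{eq:iter}, and their reduction $g$ is $\omega$-iterable.
\end{proof}

\section{Conclusion and discussion}

Once winning a prefix is separated from staying safe on the rest, \RT{}
comes down to four reachability questions on lists. The argument depends
on one feature of the game: repeating a path that was already played
changes no outcome. In coalition games on arbitrary finite
arenas~\cite{BBM20}, the same move may be played from different vertices
with different effects. Our gluing lemma therefore does not directly apply
to the general reachability problem raised in~\cite{BBM20,BBLM25}, and we
make no claim about that problem.

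\end{document}
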